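# GLOBAL CONVERGENCE OF THE VLČEK–LUKŠAN LIMITED-MEMORY METHODS ON UNIFORMLY CONVEX FUNCTIONS: A PROOF BY COMPACTNESS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note gives a short proof of the convergence theorem of Vlček and Lukšan [6, Theorem 4.1]. The theorem states that their limited-memory (LM) variable metric methods drive the gradient to zero when the objective function is uniformly convex and has a bounded Hessian. We prove it under the same assumptions and for all admissible parameter values.

To minimize $f:\mathbb R^N\to\mathbb R$, the methods form points $x_{k+1}=x_k+s_k$, where $s_k=t_kd_k$ and $d_k=-H_kg_k$. Here $g_k=\nabla f(x_k)$, and $H_k$ belongs to the set $\mathcal S$ of symmetric positive definite matrices of order $N$. With $f_k=f(x_k)$, the stepsize $t_k>0$ obeys the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1\,g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2\,g_k^Ts_k, \tag{1}$$

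where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We put $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$, and $|\cdot|$ is the Euclidean norm. When the index $k$ is dropped, the subscript $-$ stands for $k-1$.

The main task in a convergence proof is to keep the matrices $H_k$ bounded and away from singularity. This is usually done by carrying two estimates through the updates. For the L-BFGS method [4], Liu and Nocedal [1] use the trace and the determinant of the inverse matrix. Mannel, Aggrawal and Modersitzki [3, Lemma 4.1] use the norms of the matrix and of its inverse, with a separate update formula for each. Lotfi et al. [2] bound the two extreme eigenvalues of an updated multiple of the identity. These results concern the BFGS update, while the updates of [6] lie outside the Broyden class. The proof for them, outlined in [6] with details deferred to [7], rests on two recursive inequalities, for the traces of the updated matrix and of its inverse [6, Lemma 4.1].

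Our observation is that no estimate of the effect of an update is needed. Each $H_k$ results from a bounded number of updates, whose data lie in a compact set after normalization. The update is continuous and preserves positive definiteness, so all $H_k$ lie in one compact subset of $\mathcal S$. Inverse matrices, traces and determinants do not appear. Compactness is a routine device, but we know of no earlier proof of this theorem based on it. The other ingredients are standard and are credited where they occur.

Sections 2 and 3 recall the updates and the algorithm, and Section 4 contains the proof. Section 5 is a supplement, not needed for the theorem, which makes the constants explicit and independent of $N$.

## 2. The class of methods

For $b,b_->0$ and $\sigma\in(-1,1)$, the methods of [6] use the quantities

$$\bar s=s-\sigma\sqrt{b/b_-}\;s_-,\qquad \bar y=y-\sigma\sqrt{b/b_-}\;y_-,\qquad \bar b=\bar s^Ty. \tag{2}$$

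Provided $\bar b\ne0$, they update a matrix $A$ to $(\bar\varrho/\bar b)\,\bar s\bar s^T+\bar VA\bar V^T$, where $\bar\varrho=(1-\sigma^2)b/\bar b$ and $\bar V=I-\bar s\bar y^T/\bar b$. In terms of the normalized data

$$\vartheta=1-\sigma^2,\qquad u=(\sqrt b/\bar b)\,\bar s,\qquad v=\bar y/\sqrt b, \tag{3}$$

the updated matrix is

$$U(A;\vartheta,u,v)=\vartheta\,uu^T+(I-uv^T)A(I-vu^T). \tag{4}$$

Apart from continuity, we need only one property of the polynomial map $U$. It is also stated in [6, Lemma 4.1], and the usual argument for the BFGS update [5, Section 6.1] proves it.

**Lemma 2.1.** *If $A\in\mathcal S$ and $\vartheta>0$, then $U(A;\vartheta,u,v)\in\mathcal S$ for all $u,v\in\mathbb R^N$.*

*Proof.* Symmetry is clear. For $z\in\mathbb R^N$ put $\alpha=u^Tz$ and $w=z-\alpha v$. Then

$$z^TU(A;\vartheta,u,v)z=\vartheta\alpha^2+w^TAw. \tag{5}$$

This is positive unless $\alpha=0$ and $w=0$, in which case $z=0$. ∎

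## 3. The algorithm

The following is Algorithm 3.1 of [6], written with the map $U$. How the product $H_kg_k$ is evaluated in practice does not affect the analysis.

**Algorithm 3.1**

*Data:* An integer $m\ge1$, numbers $\bar\sigma,\lambda\in(0,1)$, and $\varepsilon_1,\varepsilon_2$ as in (1).

*Step 0: Start.* Take any $x_0\in\mathbb R^N$ and put $H_0=I$, $k=0$.

*Step 1: Line search.* Stop if $g_k=0$. Otherwise move along $d_k=-H_kg_k$ to a point $x_{k+1}$ satisfying (1).

*Step 2: Update data.* For $k=0$ put $\sigma_0=0$, so that $\bar s_0=s_0$ and $\bar y_0=y_0$. For $k\ge1$ let

$$\nu_k=\begin{cases}\operatorname{sgn}(s_-^Ty)&\text{if }|s_-^Ty|>20\,t\,|s_-^Tg|,\\ -\operatorname{sgn}(s_-^Tg)&\text{otherwise,}\end{cases}$$

and let $\sigma_k$ be $\nu_k$ times any number in $[0,\bar\sigma]$. If $\sigma_ks_-^Ty>\lambda\sqrt{bb_-}$, replace $\sigma_k$ by $\lambda\nu_k\sqrt{bb_-}/|s_-^Ty|$. In all cases obtain $(\vartheta_k,u_k,v_k)$ from (2) and (3).

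*Step 3: New matrix.* Starting from $\gamma_kI$, where $\gamma_k=b_k/|y_k|^2$, apply $U(\,\cdot\,;\vartheta_j,u_j,v_j)$ successively for $j=\max(0,k-m+1),\dots,k$. Call the result $H_{k+1}$.

*Step 4: Loop.* Increase $k$ by one and return to Step 1.

The replacement in Step 2, when it occurs, multiplies $\sigma_k$ by $\lambda\sqrt{bb_-}/(\sigma_ks_-^Ty)\in(0,1)$. The final value therefore satisfies $\sigma_ks_-^Ty\le\lambda\sqrt{bb_-}$, and by (2)

$$|\sigma_k|\le\bar\sigma,\qquad \bar b_k\ge(1-\lambda)b_k. \tag{6}$$

These inequalities hold for $k=0$ as well.

The algorithm is well defined if $f$ is continuously differentiable and bounded below. Indeed, if $H_k\in\mathcal S$ and $g_k\ne0$, then $g_k^Td_k<0$, and for such $f$ a stepsize satisfying (1) exists along every descent direction [5, Lemma 3.1]. The second condition in (1) gives

$$b_k\ge(1-\varepsilon_2)(-g_k^Ts_k)>0. \tag{7}$$

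Hence $\bar b_k>0$ by (6), and $H_{k+1}\in\mathcal S$ by Lemma 2.1.

## 4. Global convergence

**Assumption 4.1.** *The function $f$ is twice differentiable and bounded below. There are constants $0<\underline G\le\overline G<\infty$ such that, at every point of $\mathbb R^N$, the eigenvalues of its Hessian lie in $[\underline G,\overline G]$.*

**Lemma 4.1.** *Under Assumption 4.1, the matrices $H_k$ of Algorithm 3.1 lie in a compact set $K\subset\mathcal S$.*

*Proof.* The mean value theorem gives $b_k\ge\underline G|s_k|^2$ and $|y_k|\le\overline G|s_k|$. With $M=\max(1,\overline G^{\,2})/\underline G\ge1$, we therefore have

$$|s_k|^2\le Mb_k,\qquad |y_k|^2\le Mb_k.$$

It follows that $1/M\le\gamma_k\le|s_k|^2/b_k\le M$, the middle step being the Cauchy–Schwarz inequality. It also follows, by (2), that $|\bar s_k|,|\bar y_k|\le2\sqrt{Mb_k}$. By (3) and (6), every triple $(\vartheta_k,u_k,v_k)$ thus lies in the compact set

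$$P=\{(\vartheta,u,v):\ 1-\bar\sigma^2\le\vartheta\le1,\ |u|\le R,\ |v|\le R\},\qquad R=\frac{2\sqrt M}{1-\lambda}.$$

Define

$$K_0=\{\gamma I:\ 1/M\le\gamma\le M\},\qquad K_{i+1}=U(K_i\times P).$$

By induction each $K_i$ is compact, since $U$ is continuous, and is contained in $\mathcal S$, by Lemma 2.1. Steps 0 and 3 give $H_k\in K_{\min(k,m)}$, so we may take $K=K_0\cup\dots\cup K_m$. ∎

The theorem now follows by Zoutendijk's classical argument (see [5, Theorem 3.2]), which we write out.

**Theorem 4.1** (Vlček and Lukšan). *Under Assumption 4.1, Algorithm 3.1 either stops with $g_k=0$ for some $k$, or $|g_k|\to0$ as $k\to\infty$.*

*Proof.* Suppose that the algorithm does not stop. The function $z^TAz/|Az|$ is continuous and positive on the compact set $\{(A,z):A\in K,\ |z|=1\}$, so it has a lower bound $c>0$ there. Taking $A=H_k$ and $z=g_k/|g_k|$, we obtain

$$-g_k^Ts_k\ge c\,|g_k||s_k|. \tag{8}$$

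Since $b_k\le\overline G|s_k|^2$, inequalities (7) and (8) give $|s_k|\ge(1-\varepsilon_2)c\,|g_k|/\overline G$. The first condition in (1) then yields

$$f_k-f_{k+1}\ge\varepsilon_1c\,|g_k||s_k|\ge\frac{\varepsilon_1(1-\varepsilon_2)c^2}{\overline G}\,|g_k|^2. \tag{9}$$

As $f$ is bounded below, summation gives $\sum_k|g_k|^2<\infty$. ∎

## 5. Explicit constants

Unlike trace estimates, compactness does not supply a value of $c$. If one is wanted, it can be obtained from identity (5), again without inverting a matrix. We keep the notation of Section 4.

**Theorem 5.1.** *Let Assumption 4.1 hold, and put $Q=1+R^2+R/\sqrt{1-\bar\sigma^2}$ and $f^*=\inf f$. Then every step of Algorithm 3.1 satisfies (8) with $c=1/(MQ^{2m})$, and for this $c$*

$$f_{k+1}-f^*\le\bigl(1-2\varepsilon_1(1-\varepsilon_2)c^2\,\underline G/\overline G\bigr)(f_k-f^*). \tag{10}$$

*Proof.* Put $C_i=\sqrt M\,Q^i\ge1$. We show by induction that

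$$\max(|z|,|Az|)\le C_i\sqrt{z^TAz}\qquad\text{for all }A\in K_i,\ z\in\mathbb R^N. \tag{11}$$

For $i=0$ this follows from the definition of $K_0$. Let $A\in K_i$, $(\vartheta,u,v)\in P$ and $A_+=U(A;\vartheta,u,v)$. By homogeneity we may assume $z^TA_+z=1$. With $\alpha$ and $w$ as in (5), we have $|\alpha|\le1/\sqrt\vartheta$ and $w^TAw\le1$, so $|w|,|Aw|\le C_i$. The identities $z=w+\alpha v$ and $A_+z=\vartheta\alpha u+(I-uv^T)Aw$ now give

$$|z|\le C_i+R/\sqrt{1-\bar\sigma^2},\qquad |A_+z|\le R+(1+R^2)C_i.$$

Both bounds are at most $QC_i$, which proves (11).

Consequently $|g_k||H_kg_k|\le C_m^2\,g_k^TH_kg_k$. This is (8) with the stated $c$, and (9) follows as before. Finally, minimizing both sides of $f(x_k+h)\ge f_k+g_k^Th+\frac12\underline G|h|^2$ over $h$ gives $|g_k|^2\ge2\underline G(f_k-f^*)$. Substitution into (9) yields (10). ∎

The factor in (10) depends only on $\underline G$, $\overline G$ and the parameters of the algorithm. We have made no attempt to optimize it.
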